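\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}
\usepackage{booktabs}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prb}{\mathbb{P}}
\newcommand{\act}{\mathcal{A}}
\newcommand{\tree}{\mathcal{T}}
\newcommand{\cost}{\mathsf{c}}
\newcommand{\Total}{\mathsf{Total}}
\newcommand{\Val}{\mathsf{Val}}
\newcommand{\optCost}{\mathsf{optCost}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\leave}{\mathsf{leave}}
\newcommand{\stay}{\mathsf{stay}}
\newcommand{\idle}{\mathsf{idle}}
\newcommand{\rIn}{\mathsf{In}}
\newcommand{\rOut}{\mathsf{Out}}
\newcommand{\rCarry}{\mathsf{Carry}}
\newcommand{\rNum}{\mathsf{Num}}
\newcommand{\rK}{\mathsf{K}}
\newcommand{\rQ}{\mathsf{Q}}
\newcommand{\inc}{\mathrel{{+}{=}}}
\newcommand{\dec}{\mathrel{{-}{=}}}

\title{Optimal Cost Almost-sure Reachability with Integer Costs Is
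$\Sigma^1_1$-Complete, Even When the Belief Never Changes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study the least expected total cost of reaching a target with probability~1
in a finite partially observable Markov decision process (POMDP).
The infimum ranges over all such strategies whose total cost has an
expectation; the expected time to the target may be infinite.
Chatterjee, Chmel\'ik, Gupta and Kanodia showed that this optimal cost can be
approximated for positive costs, and cannot be approximated for integer costs.
We determine the exact complexity for unobserved integer costs:
(i)~approximation is $\Sigma^1_1$-complete, and so lies outside the
arithmetical hierarchy, already for a fixed number of states, with a belief
that is constant until the target is reached and with every action of expected
cost exactly~1;
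(ii)~in one such POMDP the optimal cost is $-\infty$, while no
hyperarithmetical strategy has cost below~2; and
(iii)~a real number is the optimal cost of a POMDP with rational probabilities
and integer costs if and only if the rationals above it form a $\Sigma^1_1$ set.
In contrast, the approximation problem is recursively enumerable if the costs
have one sign or if strategies must have finite expected time.
\end{abstract}

\section{Introduction}

\noindent{\bf POMDPs and beliefs.}
In a \emph{partially observable Markov decision process (POMDP)} a controller
chooses actions without seeing the state of the system.
What it knows is summarized by its \emph{belief}, or information state: the
conditional distribution of the state given the past actions and observations.
Most algorithms work on the \emph{belief MDP}, whose states are beliefs and in
which an action is charged its expected cost.
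The classical undecidability results~\cite{MHC03} encode a probabilistic
automaton in the evolution of the belief, and recent decidable classes
are obtained by restricting that evolution~\cite{CLSZ24,FGKPV26,ACL26}.

\smallskip\noindent{\bf Reachability and total cost.}
Chatterjee, Chmel\'ik, Gupta and Kanodia~\cite{CCGK} studied $\optCost$, the
infimum of the expected total cost over the strategies that reach a target
almost-surely.
For positive costs they approximate $\optCost$ by finite-horizon value
iteration on the belief MDP, with a double-exponential horizon.
For integer costs they prove that approximation is undecidable; their reduction
gives hardness for the recursively enumerable (r.e.) sets.
These results leave two questions.
First, value iteration sees only the expected cost of each step.
Is it enough that these expected costs are positive?
Second, how undecidable is the general problem?
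For instance, is there at least a procedure whose outputs converge to
$\optCost$, without any stopping criterion?

\smallskip\noindent{\bf Our contributions.}
Positive expected costs are not enough, and there is no such procedure.
As in~\cite{CCGK}, the controller does not observe the costs, and the value of a
strategy is the expectation of the total cost of the play.
We exclude strategies for which this expectation is undefined, and our lower
bounds depend on doing so (see Remark~\ref{rem:convention}).
Call a POMDP \emph{flat} if its belief MDP is the following one: there is a
single non-target belief, every action costs~1, one action reaches the target
with probability $\frac12$, and the other actions do nothing.
This MDP has optimal cost~2.
\begin{enumerate}
\item \emph{(Complexity).}
The optimal cost of a flat POMDP is $2$ or $-\infty$.
Deciding whether it is $-\infty$ is $\Sigma^1_1$-complete, even for a fixed
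number of states; the actions and costs are part of the input.
The $\Sigma^1_1$ upper bound holds for all POMDPs (Theorem~\ref{thm:main}).

\item \emph{(Strategies).}
There is a flat POMDP with optimal cost $-\infty$ in which no strategy of cost
below~2 has a computable, or even hyperarithmetical, tail bound on the time to
reach the target (Theorem~\ref{thm:time}).

\item \emph{(Possible values).}
The real optimal costs of POMDPs with rational probabilities and integer costs
are exactly the numbers $x$ for which $\{q\in\Q \mid q>x\}$ is $\Sigma^1_1$.
Approximation remains $\Sigma^1_1$-complete when the optimal cost is promised
to be $1$ or $n$, for any fixed $n\geq2$ (Theorem~\ref{thm:values}).
The POMDPs used here are blind but not flat.
\end{enumerate}
Both signs of costs, and strategies of infinite expected time, are needed for
these lower bounds (Proposition~\ref{prop:finite}).

\smallskip\noindent{\em Comparison with related work.}
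With perfect observation, the problem for integer costs is solvable in
polynomial time, as shown by Baier et al.~\cite{BBDGS18}, whose analysis already
has to treat strategies that gamble.
For POMDPs with long-run average (limit inferior) objectives, approximation is
r.e.-complete~\cite{CSZ22}.
Emptiness of probabilistic B\"uchi automata is $\Sigma^0_2$-complete~\cite{CSV11}.
Completeness results in the analytical hierarchy are known for probabilistic
automata with exact thresholds~\cite{CSV09}, whereas our results have a gap.
For approximating $\optCost$ with integer costs we know of no earlier lower
bound beyond that of~\cite{CCGK}.
The difference between evaluating payoffs on states and on beliefs was studied
for long-run criteria in~\cite{VZ20}.

Our construction borrows four ideas: the doubling strategy of
gambling (see~\cite{HK79}); random signs, which turn a vector into a number of
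about its Euclidean length (see~\cite{AMS99}); presenting a computation many
times to a weak probabilistic checker~\cite{CL89}; and recurrence as a source
of $\Sigma^1_1$-hardness~\cite{Harel86}.
The new step is to use the \emph{integrability} of the total cost as the test
that forces the controller to simulate a machine.

\section{Definitions}

\noindent{\bf Notations.}
We write $|v|$ for the $\ell_1$-norm of a vector $v$ and $e_j$ for the $j$-th
unit vector. Vectors are compared coordinatewise.
For a number $x$ let $x^+=\max(x,0)$ and $x^-=\max(-x,0)$.

\smallskip\noindent{\bf POMDPs and strategies.}
A POMDP has finite sets $S$ of states and $\act$ of actions, a probabilistic
transition function, an observation for each state, and an initial distribution
$\lambda_0$. All its probabilities are rational.
It comes with a set of absorbing \emph{target} states and a cost function
$\cost:S\times\act\to\Z$ that vanishes on them.
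A \emph{strategy} $\sigma$ maps each finite sequence of observations and
actions to a distribution on $\act$.
It induces a measure $\prb^\sigma$ on plays, with expectation $\E^\sigma$.

\smallskip\noindent{\bf Optimal cost.}
Let $\tau$ be the number of steps until a target state is entered, $\Total$ the
sum of all costs of the play, and $\Total_k$ the sum of the first $k$ costs.
A strategy is \emph{almost-sure winning} if $\prb^\sigma(\tau<\infty)=1$.
For such a strategy let
\[
\Val(\sigma)=
\begin{cases}
\E^\sigma[\Total^+]-\E^\sigma[\Total^-] & \text{if } \E^\sigma[\Total^+]<\infty,\\
+\infty & \text{otherwise.}
\end{cases}
\]
The \emph{optimal cost} $\optCost$ is the infimum of $\Val(\sigma)$ over the
almost-sure winning strategies.

\begin{remark}\label{rem:convention}
In~\cite{CCGK} the value is $\E^\sigma[\Total]$, and the case $\infty-\infty$ is
not discussed.
We follow the usual convention for minimization, $\infty-\infty=+\infty$~\cite{BS78}.
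This amounts to taking the infimum over the strategies whose expectation exists.
All the good strategies that we construct have \emph{bounded} $\Total$.
Hence our lower bounds also hold if only strategies with integrable, or with
bounded, total cost are admitted.
They are not statements about the different criterion
$\liminf_k\E^\sigma[\Total_k]$.
\end{remark}

\noindent{\bf Blind POMDPs.}
We call a POMDP \emph{blind} if it has one target state, with its own
observation, and all other states share one observation.
An infinite word $w\in\act^\omega$ is then a strategy.
For any strategy $\sigma$, let $\mu_\sigma$ be the distribution of the word that
$\sigma$ produces if it never observes the target.
Up to time $\tau$, playing $\sigma$ is the same as drawing $w$ from $\mu_\sigma$
and playing $w$.

\begin{lemma}\label{lem:words}
In a blind POMDP, let $\sigma$ be almost-sure winning with $\Val(\sigma)<r$ for
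a real $r$.
Then $\mu_\sigma$ gives positive measure to the almost-sure winning words $w$
with $\Val(w)<r$.
In particular, $\optCost$ is the infimum of $\Val$ over the almost-sure winning
words.
\end{lemma}
\begin{proof}
Each of $\prb^\sigma(\tau<\infty)$, $\E^\sigma[\Total^+]$ and
$\E^\sigma[\Total^-]$ is the $\mu_\sigma$-average of the same quantity for $w$.
So almost every $w$ is almost-sure winning with $\E^w[\Total^+]<\infty$, and
$\Val(\sigma)=\int\Val(w)\,d\mu_\sigma(w)$.
\qed
\end{proof}

\noindent{\bf Static and flat POMDPs.}
A blind POMDP is \emph{static} if, starting from $\lambda_0$ and playing any
action, the next state has distribution $\lambda_0$ conditionally on not being
the target.
It is \emph{flat} if moreover, under $\lambda_0$, (i)~every action has expected
cost~1; and (ii)~one action $\#$ enters the target with probability $\frac12$,
and the other actions with probability~0.
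In a flat POMDP we have $\E^\sigma[\Total_k]=\E^\sigma[\min(\tau,k)]$ and
$\prb^\sigma(\tau>k)\geq2^{-k}$ for all $\sigma$ and $k$.

\begin{lemma}\label{lem:flat}
The optimal cost of a flat POMDP is $2$ or $-\infty$.
\end{lemma}
\begin{proof}
The word $\#^\omega$ has expected time~2, and hence value~2 by dominated
convergence.
Suppose that $\optCost$ is finite, and let $w$ be almost-sure winning with
$\Val(w)<\infty$.
The word $w_k$ obtained by deleting its first $k$ letters is almost-sure
winning, and
\[
\Val(w)=\E^w[\Total_k]+\prb^w(\tau>k)\cdot\Val(w_k)
\geq\E^w[\min(\tau,k)]+\prb^w(\tau>k)\cdot\optCost .
\]
Letting $k\to\infty$ gives $\Val(w)\geq\E^w[\tau]\geq2$.
\qed
\end{proof}

\noindent{\bf The class $\Sigma^1_1$.}
A set $A\subseteq\N$ is $\Sigma^1_1$ if
$A=\{n\mid\exists f\in\N^\N\ \varphi(n,f)\}$ for an arithmetical formula
$\varphi$. Completeness refers to computable many-one reductions.
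A set is \emph{hyperarithmetical} if it and its complement are $\Sigma^1_1$, and
a function is hyperarithmetical if its graph is.
These sets include the arithmetical ones and are closed under Turing
reducibility and the Turing jump; no $\Sigma^1_1$-complete set is among them.
A \emph{tree} is a prefix-closed set of finite sequences of natural numbers, and
a \emph{branch} is an infinite sequence all of whose prefixes lie in the tree.
We use two theorems of Kleene (see~\cite[Chapter~16]{Rogers}).
\begin{enumerate}
\item \emph{Property~1 of trees.} For every $\Sigma^1_1$ set $A$ there is a
uniformly computable family of trees $\tree_n$ such that $n\in A$ iff $\tree_n$
has a branch.
\item \emph{Property~2 of trees.} Some computable tree has a branch but no
hyperarithmetical branch.
\end{enumerate}

\section{Two Gadgets}

All our POMDPs have an action $\#$, and a word will be almost-sure winning iff
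it contains infinitely many~$\#$. We call such a word \emph{proper}.
It splits into \emph{rounds} $1,2,\ldots$, each of which ends with its
only~$\#$.
We combine blind POMDPs over the same actions into a \emph{mixture}: their
disjoint union with the targets identified, in which the starting component is
drawn with given weights and is not observed.

\subsection{The Debtor}

For an integer $b\geq2$, the \emph{debtor} $D_b$ has two non-target states,
$\leave$ and $\stay$. It starts in $\stay$ with probability $1/b$.
The action $\#$ leads from $\leave$ to the target and from $\stay$ to the
initial distribution. Other actions do not change the state.
Thus $D_b$ is static, and under a proper word the play ends in round $k$ with
probability $(b-1)b^{-k}$. Costs are specified in each application.

\begin{example}\label{ex:debtor}
In $D_2$, let $\#$ cost~1, and let an action $g$ cost $-1$ in $\leave$ and $3$
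in $\stay$. This POMDP is flat.
Under $g^{n_1}\#g^{n_2}\#\cdots$, a play that ends in round $k$ has total cost
$k-n_k+3(n_1+\cdots+n_{k-1})$.
For any $M\in\N$ we can choose $n_1,n_2,\ldots$ successively so that this is
always $-M$. Hence $\optCost=-\infty$.
\end{example}

The controller passes a growing debt to ever less likely plays.
It gains only if it continues forever, with fast-growing $n_k$.
The second gadget lets us dictate which fast-growing sequences it may use.

\subsection{The Auditor}

\noindent{\bf Sparse relations.}
A relation $R\subseteq\N^m\times\N^m$ is \emph{sparse} if
(i)~$(u,u')\in R$ implies $u\leq u'$ and $u\neq u'$; and
(ii)~the vectors occurring in $R$ have pairwise distinct norms, all powers of~8.
Consequently
\begin{equation}\label{eq:sparse}
|u'|\geq8|u|\ \text{ for }(u,u')\in R,
\qquad
|u-v|\geq|u|/2\ \text{ for distinct $u,v$ occurring in $R$.}
\end{equation}
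A \emph{chain} is an infinite sequence $(v_k)_{k\geq k_0}$ with
$(v_k,v_{k+1})\in R$ for all $k\geq k_0$.

Given a sparse r.e.\ relation $R$, we effectively construct a static POMDP
$A_R$, the \emph{auditor}. Its actions include $g_1,\ldots,g_m$.
For a proper word, let $\Gamma_k\in\N^m$ count the occurrences of
$g_1,\ldots,g_m$ in the first $k$ rounds, with $\Gamma_0=0$.
The goal is that a word of finite value either has $|\Gamma_k|=O(4^k)$ or
follows a chain up to an error $O(4^k)$.
Constants in $O(\cdot)$ may depend on the word.

\smallskip\noindent{\bf Intuitive proof idea.}
The word operates integer registers, whose contents are supposed to be zero when
they are discarded.
The POMDP does not store the contents. It stores a hidden random sign for each
register, and charges each addition multiplied by that sign.
The total cost is then a randomly signed sum of the discarded values.
It has mean zero whenever it is integrable, but integrability allows only
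$O(4^k)$ errors in round $k$.
To tolerate these errors we make the controller repeat each computation more
often than it can err. Sparseness absorbs the errors made in copying numbers.

\smallskip\noindent{\bf The machine.}
We use a nondeterministic machine with $d$ counters ranging over $\Z$.
Its control states are natural numbers.
An \emph{instruction} $(p,q,\kappa,J,o)$ leads from state $p$ to state $q$,
adds $\kappa\in\Z^d$ to the counters, then tests that the counters with index in
$J$ are zero, and outputs $o\in\N^{2m}$.
A \emph{computation} is a path of instructions from state $0$ to state $1$ that
starts and ends with all counters zero and passes all its tests.
Its output is the sum of the outputs of its instructions.

We fix a machine whose computations have exactly the outputs $(u,u'-u)$ with
$(u,u')\in R$, and for which $d$ depends only on $m$.
To obtain it, take a Minsky machine that accepts this r.e.\ subset of $\N^{2m}$;
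the number of its nonnegative counters can be chosen to depend only on
$m$~\cite{Minsky}.
Guess its input by incrementing input counter $j$ with output $e_j$ any number
of times, run it, and empty the counters on acceptance.
The branch ``$K>0$, so decrement $K$'' is simulated with a spare counter $K'$ as
follows.
Repeat $(K\dec1,\,K'\inc1)$ any number of times; do $K\dec1$ and test $K=0$;
repeat $(K\inc1,\,K'\dec1)$ any number of times; test $K'=0$.
From $(K,K')=(n,0)$ this can be completed iff $n\geq1$, and it ends in $(n-1,0)$.

\smallskip\noindent{\bf Registers and errors.}
There are vectors of registers $\rIn,\rOut,\rCarry\in\Z^{2m}$ and $\rK\in\Z^d$,
and single registers $\rNum,\rQ,\rQ'\in\Z$. All are initially zero.
For $x,y\in\Z^m$ let $\pi(x,y)=(x+y,0)$.
The actions are listed in Table~\ref{tab:actions}.
An action first performs its additions, then \emph{discards} the contents of
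some registers, and then \emph{moves} some contents into registers just
discarded.
A register that loses its content and receives none becomes \emph{fresh}, with
content zero.
For a proper word, $\err_k$ is the sum of the absolute values of all contents
discarded in round $k$.

\begin{table}[ht]
\centering
\begin{tabular}{@{}l@{\qquad}l@{\qquad}l@{\qquad}l@{}}
\toprule
Action & Additions & Discards & Moves\\
\midrule
$(p,q,\kappa,J,o)$ & $\rIn\dec o$, \ $\rOut\inc o$, \ $\rK\inc\kappa$,
 & $\rQ$, and $\rK_i$ for $i\in J$ & $\rQ'\to\rQ$\\
 & $\rQ\dec p$, \ $\rQ'\inc q$ & & \\[2pt]
$f_j$ \ $(1\leq j\leq2m)$ & $\rIn\dec e_j$, \ $\rCarry\inc\pi(e_j)$, & -- & --\\
 & $\rNum\inc1$ if $j\leq m$ & & \\[2pt]
$g_i$ \ $(1\leq i\leq m)$ & $\rCarry\inc e_{m+i}$ & -- & --\\[2pt]
$\idle$ & -- & -- & --\\[2pt]
$\$$ & $\rNum\dec1$, \ $\rQ\dec1$ & $\rIn,\rCarry,\rK,\rQ,\rQ'$ & $\rOut\to\rIn$\\[2pt]
$\#$ & -- & all but $\rCarry$ & $\rCarry\to\rIn$\\
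\bottomrule
\end{tabular}
\medskip
\caption{The actions of the auditor. The first row gives one action for each
instruction of the machine.}
\label{tab:actions}
\end{table}

\noindent{\bf The POMDP $A_R$.}
A non-target state consists of a bit $h\in\{\leave,\stay\}$ and a sign
$\varepsilon_r\in\{-1,1\}$ for each of the $6m+d+3$ registers $r$.
The initial distribution is uniform.
\begin{itemize}
\item \emph{Transitions.}
Under every action, signs are kept or moved together with the contents, and
fresh registers get independent uniform signs.
Only $\#$ affects $h$: if $h=\leave$ it leads to the target instead, and
otherwise $h$ is redrawn uniformly and independently.
\item \emph{Costs.}
If an action adds $a_r$ to register $r$, its cost is $\sum_r\varepsilon_ra_r$.
When $h=\leave$, the registers of $\rCarry$ are omitted from this sum.
\end{itemize}
No sign is ever duplicated, so the uniform distribution is preserved and $A_R$
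is static.
Every action has expected cost~0, and $\#$ enters the target with probability
$\frac12$. The number of states depends only on $m$.

\begin{lemma}\label{lem:noise}
Let $w$ be a proper word, played in $A_R$.
If $\err_k=0$ for all $k$, then $\Total=0$ almost-surely.
If $\E^w[\Total^+]<\infty$, then $\E^w[\Total]=0$ and $\err_k=O(4^k)$.
\end{lemma}
\begin{proof}
Follow a content from the start of the word, or from the moment its register
becomes fresh, through its moves until it is discarded.
Call this an \emph{account}.
The accounts are determined by $w$.
Each has a single sign, and these signs are uniform and independent of each
other and of the draws of $h$.
The value discarded at the end of an account is the sum of the additions made
to it.

Condition on the play ending in round $k$, an event of probability $2^{-k}$.
Then $h=\stay$ in all earlier rounds and $h=\leave$ in round $k$.
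At the start of a round $\rCarry$ is fresh. Nothing is moved into it, and only
$\#$ moves contents out of it.
Hence nothing is charged to the accounts that lie in $\rCarry$ during round $k$.
Every other account opened before the $k$-th $\#$ is charged in full, and is
discarded at the latest by that $\#$.
So, conditionally, $\Total=\sum_i\varepsilon_iz_i$, where the $\varepsilon_i$
are independent uniform signs and the $z_i$ are the values discarded in rounds
$1,\ldots,k$, except those discarded from $\rCarry$ in round $k$.

This proves the first claim, and shows that $\Total$ has a symmetric
distribution.
Thus $\E^w[\Total^+]<\infty$ implies $\E^w|\Total|<\infty$ and $\E^w[\Total]=0$.
For $Y=\sum_i\varepsilon_iz_i$ we have $\E Y^2=\sum_iz_i^2$ and
$\E Y^4\leq3(\E Y^2)^2$.
H\"older's inequality $\E Y^2\leq(\E|Y|)^{2/3}(\E Y^4)^{1/3}$ then gives
Khintchine's bound $\E|Y|\geq(\sum_iz_i^2/3)^{1/2}$.
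The $z_i$ are integers, so $z_i^2\geq|z_i|$.
Considering the plays that end in round $k+1$, we obtain
$\E^w|\Total|\geq2^{-(k+1)}(\err_k/3)^{1/2}$ for all $k$.
Hence $\err_k=O(4^k)$.
\qed
\end{proof}

Let $(x_k,y_k)\in\Z^m\times\Z^m$ be the content of $\rIn$ at the start of round
$k$. All other registers are zero at that moment, and $x_1=y_1=0$.

\begin{lemma}\label{lem:round}
For every proper word and every $k\geq1$:
\begin{enumerate}
\item $|x_{k+1}-x_k-y_k|\leq\err_k$ and
$|y_{k+1}-(\Gamma_k-\Gamma_{k-1})|\leq\err_k$;
\item if $|x_k|>2\,\err_k$, then some $(u,u')\in R$ satisfies
$|u-x_k|+|u'-u-y_k|\leq\err_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Cut round $k$ into blocks $0,\ldots,n$, where each block $j<n$ ends with its
only $\$$, and block $n$ has no $\$$ and ends with $\#$.
In block $j$, let $o_j$ be the sum of the outputs of the instructions, let
$\phi_j\in\N^{2m}$ count the letters $f_1,\ldots,f_{2m}$, and let
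$\gamma_j\in\N^m$ count the letters $g_1,\ldots,g_m$.
Put $o_{-1}=(x_k,y_k)$.
Block $j$ starts with $\rIn=o_{j-1}$ and with all registers other than $\rIn$
and $\rNum$ zero.
The values discarded in the round include the following:
\begin{itemize}
\item from $\rIn$, the vector $a_j=o_{j-1}-o_j-\phi_j$ for each $j\leq n$;
\item from $\rCarry$, the vector $\pi(\phi_j)+(0,\gamma_j)$, of norm
$|\phi_j|+|\gamma_j|$, for each $j<n$;
\item from $\rOut$, the vector $o_n$;
\item from $\rNum$, the number $F-n$, where $F$ is the norm of the first $m$
coordinates of $\sum_{j\leq n}\phi_j$.
\end{itemize}
Therefore
\begin{equation}\label{eq:budget}
\sum_{j\leq n}|a_j|+\sum_{j<n}\bigl(|\phi_j|+|\gamma_j|\bigr)+|o_n|+|F-n|
\;\leq\;\err_k .
\end{equation}
Telescoping gives $(x_k,y_k)=o_j+\sum_{i\leq j}(a_i+\phi_i)$ for
$0\leq j\leq n$. Together with~\eqref{eq:budget} this yields
\begin{equation}\label{eq:close}
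|(x_k,y_k)-o_j|\leq\err_k\ \ (j<n),\qquad
|(x_k,y_k)-\phi_n|\leq\err_k,\qquad
n\geq|x_k|-\err_k .
\end{equation}
For the last inequality we used $|x_k|\leq F+|o_n|+\sum_j|a_j|$.

We have $(x_{k+1},y_{k+1})=\pi(\phi_n)+(0,\gamma_n)$ and
$\Gamma_k-\Gamma_{k-1}=\sum_{j\leq n}\gamma_j$.
Since $\pi$ is linear and does not increase norms, the first assertion follows
from~\eqref{eq:budget} and~\eqref{eq:close}.

If $|x_k|>2\,\err_k$, then $n>\err_k$. So some block $j<n$ discards only zeros.
In this block $\rQ$ holds $0$ initially, and afterwards the destination of the
latest instruction.
The zeros discarded from $\rQ$ say that the instructions form a path from $0$
to $1$.
The zeros discarded from $\rK$ say that all tests succeed and that the counters
end at zero.
Thus the instructions of the block form a computation, and $o_j=(u,u'-u)$ for
some $(u,u')\in R$. The second assertion follows from~\eqref{eq:close}.
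\qed
\end{proof}

\noindent{\bf Key lemma.}
We can now describe all words that the auditor permits.

\begin{lemma}\label{lem:sound}
Let $w$ be a proper word with $\E^w[\Total^+]<\infty$ in $A_R$.
Then either $|\Gamma_k|=O(4^k)$, or there is a chain $(v_k)_{k\geq k_0}$ with
$|\Gamma_k-v_k|=O(4^k)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:noise} there is $C\geq1$ with $\err_k\leq C4^k$ for all $k$.
Summing the first assertion of Lemma~\ref{lem:round} over the rounds gives
\[
x_{k+2}=\sum_{j=2}^{k+1}y_j+O(4^k)=\Gamma_k+O(4^k).
\]
If $|x_k|<3C4^k$ for all $k$, the first alternative holds.

Suppose that $|x_k|\geq3C4^k$ for some $k$.
By Lemma~\ref{lem:round} there is $(u_k,u_k')\in R$ with
\[
|u_k-x_k|\leq C4^k \qquad\text{and}\qquad |u_k'-x_{k+1}|\leq2C4^k .
\]
Then $|u_k|\geq2C4^k$, so $|u_k'|\geq16C4^k$ by~\eqref{eq:sparse}, and
$|x_{k+1}|\geq14C4^k\geq3C4^{k+1}$.
By induction such pairs exist for all $k$ from some $k_0$ on. They satisfy
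\[
|u_k'-u_{k+1}|\leq2C4^k+C4^{k+1}=6C4^k<|u_k'|/2 ,
\]
and so $u_k'=u_{k+1}$ by~\eqref{eq:sparse}.
Hence $v_k=u_{k+2}$ defines the required chain.
\qed
\end{proof}

\noindent{\bf Words without errors.}
For a vector $z$ write $f^z=f_1^{z_1}\cdots f_{2m}^{z_{2m}}$, and define $g^z$
similarly.
For $(u,u')\in R$ fix a computation $W$ with output $(u,u'-u)$, and let
\[
B(u,u')=(W\,\$)^{|u|}\;f^{(u,\,u'-u)} .
\]
Also let $B(0,u')=f^{(0,u')}$ for all $u'\in\N^m$.
These words contain neither $\#$ nor any $g_i$.

\begin{lemma}\label{lem:complete}
Let $(v_k)_{k\geq1}$ be a chain, let $v_{-1}=v_0=0$, and let
$n_1,n_2,\ldots\in\N$ be arbitrary.
The word whose $k$-th round is
\[
B(v_{k-2},v_{k-1})\;\idle^{\,n_k}\;g^{\,v_k-v_{k-1}}\;\#
\]
has $\Gamma_k=v_k$ for all $k$, and gives $\Total=0$ almost-surely in $A_R$.
\end{lemma}
\begin{proof}
The claim on $\Gamma_k$ is immediate.
Write $(u,u',u'')=(v_{k-2},v_{k-1},v_k)$, and assume that round $k$ starts with
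$\rIn=(u,u'-u)$, as it does for $k=1$.
Each factor $W\,\$$ discards only zeros, decreases $\rNum$ by one, and restores
all other registers.
The letters $f_j$ then bring $\rIn$ and $\rNum$ to zero and $\rCarry$ to
$(u',0)$. The letters $g_i$ bring $\rCarry$ to $(u',u''-u')$.
So $\#$ discards only zeros, and the assumption holds for round $k+1$.
Thus all errors vanish, and Lemma~\ref{lem:noise} applies.
\qed
\end{proof}

\section{Approximating $\optCost$ for Flat POMDPs}

\subsection{Lower Bound}

\noindent{\bf Reduction.}
Fix a computable injection $(s,p)\mapsto\langle s,p\rangle$ from
$\N^*\times\N$ to the positive integers such that $\langle s,p\rangle$ exceeds
every entry of $s$. The number $p$ serves as padding.
For a computable tree $\tree$ take $m=1$ and the sparse r.e.\ relation
\[
R=\bigl\{\,(8^{\langle s,p\rangle},8^{\langle s',p'\rangle})\ \bigm|\
s'\in\tree\text{ extends $s$ by one entry, and }
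\langle s,p\rangle<\langle s',p'\rangle\,\bigr\}.
\]
The sequences coded along any chain are prefixes of one branch of $\tree$.

Let $G_\tree$ be the mixture of $A_R$ and $D_2$ with equal weights.
In $D_2$ the action $g_1$ costs $-1$ in $\leave$ and $5$ in $\stay$, and every
other action costs~2.
Both components are static and survive $\#$ with probability $\frac12$.
Their expected costs per step are $0$ and $2$.
So $G_\tree$ is flat. Its number of states does not depend on $\tree$.

For a proper word, let $\ell_k\geq k$ be the number of letters other than $g_1$
in the first $k$ rounds. A play of $D_2$ that ends in round $k$ has total cost
\begin{equation}\label{eq:X}
X_k=2\ell_k+5\Gamma_{k-1}-(\Gamma_k-\Gamma_{k-1})
   =2\ell_k+6\Gamma_{k-1}-\Gamma_k .
\end{equation}

\begin{lemma}\label{lem:yes}
If $\tree$ has a branch, then for every $M\in\N$ there is a proper word $w$ for
$G_\tree$ with $\Total\in\{0,-2M\}$ almost-surely and $\Val(w)=-M$.
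\end{lemma}
\begin{proof}
Let $s_k$ be the prefix of length $k$ of a branch.
We use the word of Lemma~\ref{lem:complete}, choosing
$v_k=8^{\langle s_k,p_k\rangle}$ and $n_k$ inductively.
We have $\ell_k=\ell_k'+n_k$, where $\ell_k'$ depends only on the choices made
for earlier rounds.
Choose $p_k$ such that $v_k\geq2\ell_k'+6v_{k-1}+2M$.
Then $v_k>v_{k-1}$, so the $v_k$ form a chain.
Since $v_k$ is even, we can choose $n_k\in\N$ with
$v_k=2(\ell_k'+n_k)+6v_{k-1}+2M$.
By~\eqref{eq:X} we get $X_k=-2M$ for all $k$.
In the auditor the total cost is~0.
\qed
\end{proof}

\begin{lemma}\label{lem:no}
If a proper word $w$ has $\Val(w)<2$ in $G_\tree$, then there is a chain
$(v_k)_{k\geq k_0}$ with $|\Gamma_k-v_k|=O(4^k)$.
In particular, $\tree$ has a branch.
\end{lemma}
\begin{proof}
In both components $\Total^+$ is integrable.
By Lemma~\ref{lem:noise} the auditor contributes~0.
Hence $\sum_k2^{-k}X_k=2\,\Val(w)<4$, where the series converges in
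$[-\infty,\infty)$.
Put $S_n=\sum_{k\leq n}2^{-k}\Gamma_k$. By~\eqref{eq:X},
\[
\sum_{k\leq n}2^{-k}X_k\;\geq\;\sum_{k\leq n}2^{-k}\cdot2k\;+\;3S_{n-1}-S_n .
\]
The first sum on the right tends to~4.
Therefore $S_n>3S_{n-1}\geq0$ for all large $n$, and so $S_n=\Omega(3^n)$.
If we had $\Gamma_k=O(4^k)$, we would have $S_n=O(2^n)$.
Thus the second alternative of Lemma~\ref{lem:sound} holds.
\qed
\end{proof}

\subsection{Upper Bound}

\begin{lemma}\label{lem:upper}
The set of pairs $(G,q)$, where $G$ is a POMDP with integer costs and $q$ is a
rational with $\optCost<q$, is $\Sigma^1_1$.
\end{lemma}
\begin{proof}
A strategy $\sigma$ is a countable family of real probabilities.
It can be coded by a function in $\N^\N$, and being such a code is an
arithmetical property. The numbers
\[
p_k=\prb^\sigma(\tau\leq k),\qquad
a_k=\E^\sigma[\Total^+\cdot\mathbf{1}_{\tau\leq k}],\qquad
b_k=\E^\sigma[\Total^-\cdot\mathbf{1}_{\tau\leq k}]
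\]
are polynomials in finitely many of these probabilities, with rational
coefficients computable from $G$ and $k$.
By monotone convergence, $\sigma$ is almost-sure winning with $\Val(\sigma)<q$
iff $\sup_kp_k=1$ and there are $a\in\Q$ and $j\in\N$ such that $a-b_j<q$ and
$a_k\leq a$ for all $k$.
This condition is arithmetical in $G$, $q$ and the code of $\sigma$.
\qed
\end{proof}

By Lemmas~\ref{lem:words}, \ref{lem:flat}, \ref{lem:yes} and~\ref{lem:no}, the
optimal cost of $G_\tree$ is $-\infty$ if $\tree$ has a branch, and $2$
otherwise. With Property~1 of trees and Lemma~\ref{lem:upper} we obtain our
main result.

\begin{theorem}\label{thm:main}
For POMDPs with integer costs and rational $q$, deciding whether $\optCost<q$ is
$\Sigma^1_1$-complete.
It is already $\Sigma^1_1$-complete to distinguish $\optCost=-\infty$ from
$\optCost=2$ for flat POMDPs with a fixed number of states.
\end{theorem}

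\begin{remark}
No algorithm can output, for every flat POMDP, a sequence of rationals
converging to $\optCost$, since the condition $\optCost<0$ would then be
arithmetical.
The reduction also applies to the objective $\E^\sigma[\Total^+]$, which needs
no convention on $\infty-\infty$.
Its infimum over the almost-sure winning strategies of $G_\tree$ is $0$ if
$\tree$ has a branch, and at least $2$ otherwise.
\end{remark}

\subsection{Time Needed by Good Strategies}

For positive costs, near-optimal strategies reach the target in at most
double-exponential expected time~\cite{CCGK}.
For integer costs, even the quantiles of the time in a single POMDP can escape
every hyperarithmetical bound.
Call a strategy hyperarithmetical if its probabilities can be approximated,
uniformly in the history, by an algorithm with a hyperarithmetical oracle.

\begin{theorem}\label{thm:time}
There is a flat POMDP with $\optCost=-\infty$ and the following property.
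If $\sigma$ is almost-sure winning and $\Val(\sigma)<2$, then no
hyperarithmetical $f:\N\to\N$ satisfies $\prb^\sigma(\tau>f(k))\leq2^{-k}$ for
all $k$.
In particular, every hyperarithmetical almost-sure winning strategy has value at
least~2.
\end{theorem}
\begin{proof}
Take $G_\tree$ for a tree with Property~2. Its optimal cost is $-\infty$.
Suppose that such $\sigma$ and $f$ exist.
Let $t_k(w)$ be the position of the $k$-th $\#$ in $w$.
If $t_k(w)>f(2k)$, then $\prb^w(\tau>f(2k))\geq2^{-k}$.
Hence $\mu_\sigma\{w\mid t_k(w)>f(2k)\}\leq2^{-k}$.
By the Borel--Cantelli lemma, almost every $w$ has
$\Gamma_k\leq t_k(w)\leq f(2k)$ for all large $k$.
By Lemma~\ref{lem:words}, some such word is proper and has $\Val(w)<2$.

Lemma~\ref{lem:no} gives a chain with $v_k\leq f(2k)+5^k$ for all $k$ from some
$k_1$ on. Let $\beta(0),\beta(1),\ldots$ be the branch that it codes.
For $k=k_1+i+1$, the sequence coded by $v_k$ has length at least $i+1$, and so
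$\beta(i)\leq f(2k)+5^k$.
The nodes of $\tree$ that obey these bounds form an infinite, finitely branching
tree, and both this tree and the bounds are computable from $f$.
By K\"onig's lemma, a node of this tree lies on one of its branches iff it has
extensions of every length, which the Turing jump of $f$ can decide.
So its leftmost branch is hyperarithmetical, contradicting the choice of $\tree$.

Finally, from a hyperarithmetical almost-sure winning $\sigma$ we obtain a
hyperarithmetical $f$ by searching, for each $k$, for some $t$ with
$\prb^\sigma(\tau>t)<2^{-k}$.
\qed
\end{proof}

\section{The Possible Values of $\optCost$}

In this section we show that the hardness does not depend on the value
$-\infty$, and that Lemma~\ref{lem:upper} is the only restriction on the
optimal cost.

\smallskip\noindent{\bf Intuitive proof idea.}
The auditor tolerates any finite prefix. The controller can therefore run a
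chain $j$ rounds ahead of schedule, which multiplies its gain from $D_b$ by
$b^j$.
We let it gain from $D_8$ and lose to $D_{64}$.
The net cost is then proportional to $64^j-2\cdot8^j=(8^j-1)^2-1$, which is
least for $j=0$.

\smallskip\noindent{\bf Reduction.}
Let $H$ be a $\Sigma^1_1$ set of positive rationals, given by uniformly
computable trees $\tree_q$ such that $q\in H$ iff $\tree_q$ has a branch.
For $s\in\N^*$ let $\mathrm{len}(s)$ be its length.
List the pairs $(q,s)\in\Q_{>0}\times\N^*$ effectively, so that $(q,s)$ precedes
$(q,s')$ whenever $s'$ properly extends $s$.
Choose computable natural numbers $n(q,s)$ that increase strictly along the list
and satisfy $8^{n(q,s)}\geq4q\cdot64^{\mathrm{len}(s)}$. Put
\[
v(q,s)=\bigl(\lfloor q\,8^{\mathrm{len}(s)}\rfloor,\
\lfloor q\,64^{\mathrm{len}(s)}\rfloor,\ z\bigr)\in\N^3,
\]
where $z$ makes the norm equal to $8^{n(q,s)}$.
Then $z$ is at least half of the norm, so $v(q,s)\leq v(q,s')$ whenever $s'$
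extends $s$. Hence the r.e.\ relation
\[
R=\{\,(v(q,s),v(q,s'))\mid s'\in\tree_q\text{ extends $s$ by one entry}\,\}
\]
is sparse. Let $G_H$ be the mixture of the following components:
\begin{itemize}
\item $A_R$, with weight $44/63$;
\item $D_8$, with weight $2/7$, where $g_1$ costs $-1$ in $\leave$ and $7$ in $\stay$;
\item $D_{64}$, with weight $1/63$, where $g_2$ costs $1$ in $\leave$ and $-63$ in $\stay$.
\end{itemize}
All other costs in $D_8$ and $D_{64}$ are zero.

\begin{lemma}\label{lem:value}
The optimal cost of $G_H$ is $-\sup(H\cup\{0\})$, and it is approached by words
with bounded total cost.
\end{lemma}
\begin{proof}
Let $w$ be a proper word with $\Val(w)<\infty$, and let $\alpha_k$ and $\beta_k$
be the first two coordinates of $\Gamma_k$.
A play of $D_8$ ends in round $k$ with probability $7\cdot8^{-k}$, and then
costs $8\alpha_{k-1}-\alpha_k$.
A play of $D_{64}$ ends in round $k$ with probability $63\cdot64^{-k}$, and then
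costs $\beta_k-64\beta_{k-1}$.
Both expectations are limits of their partial sums, which telescope.
The auditor contributes~0 by Lemma~\ref{lem:noise}. So
\begin{equation}\label{eq:limit}
\Val(w)=\lim_{k\to\infty}\bigl(64^{-k}\beta_k-2\cdot8^{-k}\alpha_k\bigr).
\end{equation}
Now apply Lemma~\ref{lem:sound}. If $|\Gamma_k|=O(4^k)$, the limit is~0.
Otherwise $\Gamma_k=v(q,s_k)+O(4^k)$ along a chain.
Here $q$ is fixed, and the $s_k$ are prefixes of a branch of $\tree_q$ with
$\mathrm{len}(s_k)=k+j$ for a fixed $j\in\Z$.
Thus $q\in H$, and the limit is $q\,(64^j-2\cdot8^j)\geq-q$.
By Lemma~\ref{lem:words}, $\optCost\geq-\sup(H\cup\{0\})$.

Conversely, $\#^\omega$ has total cost~0.
For $q\in H$, let $s_k$ be the prefix of length $k$ of a branch of $\tree_q$,
and apply Lemma~\ref{lem:complete} to $v_k=v(q,s_k)$.
For $k\geq2$ we have $0\leq\alpha_k-8\alpha_{k-1}\leq7$ and
$0\leq\beta_k-64\beta_{k-1}\leq63$.
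So the total cost is bounded, and~\eqref{eq:limit} gives $\Val(w)=q-2q=-q$.
\qed
\end{proof}

\begin{theorem}\label{thm:values}
A real number $x$ is the optimal cost of a POMDP with rational probabilities and
integer costs iff $\{q\in\Q\mid q>x\}$ is $\Sigma^1_1$; the POMDP can be taken
blind.
Moreover, for every integer $n\geq2$, it is $\Sigma^1_1$-complete to distinguish
$\optCost=1$ from $\optCost=n$ for blind POMDPs with integer costs.
\end{theorem}
\begin{proof}
Necessity, and membership in $\Sigma^1_1$, follow from Lemma~\ref{lem:upper}.
Prefix $G_H$ with a new initial state, in which every action costs $n$ and leads
to the old initial distribution.
The optimal cost becomes $n-\sup(H\cup\{0\})$.
To obtain $x$, take an integer $n>x$ and $H=\{q\in\Q_{>0}\mid n-q>x\}$.
For hardness, given a computable tree $\tree$, let $\tree_{n-1}=\tree$ and let
all other $\tree_q$ be empty.
The optimal cost is then $1$ if $\tree$ has a branch, and $n$ otherwise.
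\qed
\end{proof}

\begin{remark}
Thus no hyperarithmetical oracle approximates $\optCost$ within any fixed
additive or multiplicative error, even when $\optCost$ is known to be finite and
positive.
Also, for a $\Sigma^1_1$-complete set $A$, the number $x=-\sum_{i\in A}3^{-i}$
satisfies the condition of the theorem, because $q>x$ is witnessed by a finite
subset of $A$.
So the digits of the optimal cost of one finite POMDP decide $A$.
\end{remark}

\section{Approximating $\optCost$ for Finite Expected Time}

We finish by showing which features the lower bounds need.
The argument is the switching construction of~\cite{CCGK}.
Let $\optCost_{\mathrm{fin}}$ be the infimum of $\Val(\sigma)$ over the
strategies with $\E^\sigma[\tau]<\infty$.

\begin{proposition}\label{prop:finite}
For POMDPs with integer costs and rational $q$, the condition
$\optCost_{\mathrm{fin}}<q$ is r.e.
If all costs are nonnegative, or all are nonpositive, then
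$\optCost=\optCost_{\mathrm{fin}}$.
\end{proposition}
\begin{proof}
The belief-supports from which the target can be reached almost-surely are
computable~\cite{CDH10}.
Almost-sure winning strategies visit only these supports, and one computable
finite-memory strategy $\sigma_{\mathsf{Allow}}$ is almost-sure winning from all
of them~\cite[Lemmas~5 and~6]{CCGK}.
Let $U<\infty$ bound the expected sum of the absolute costs under
$\sigma_{\mathsf{Allow}}$, from any state of any such support.

For an almost-sure winning $\sigma$, let $\sigma_k$ follow $\sigma$ for $k$
steps and then switch to $\sigma_{\mathsf{Allow}}$.
It has finite expected time, and
\[
\bigl|\Val(\sigma_k)-\E^\sigma[\Total_k]\bigr|\leq U\cdot\prb^\sigma(\tau>k)
\longrightarrow0 .
\]
We have $\E^\sigma[\Total_k]\to\Val(\sigma)$ by dominated convergence if
$\E^\sigma[\tau]<\infty$, and by monotone convergence if the costs have one
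sign.
In both cases $\Val(\sigma_k)\to\Val(\sigma)$, which proves the second claim.

Each $\sigma_k$ is a random choice among finitely many strategies that are
deterministic for $k$ steps, keep to the winning supports, and then switch to
$\sigma_{\mathsf{Allow}}$.
Such strategies can be enumerated, and their values are computable rationals.
By the above, $\optCost_{\mathrm{fin}}<q$ iff one of them has value below $q$.
\qed
\end{proof}

For every flat POMDP we have $\optCost_{\mathrm{fin}}=2$.
The complexity in Theorem~\ref{thm:main} therefore comes entirely from the
difference between reaching the target with probability~1 and reaching it in
finite expected time.

\end{document}
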